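# The limit of bias improvement by polynomial factors in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative kernel multiplied by a polynomial of degree $q$ changes sign at most $q$ times. For densities with $q+2$ square-integrable derivatives we find the asymptotic minimum of the mean integrated squared error over all kernels with at most $q$ sign changes, with the exact constant and without moment conditions. A data-based choice of the kernel can attain this minimum but cannot lower it. For $q=2$, kernels whose supports shrink to the origin can miss it by an arbitrarily large factor.

*Keywords:* density estimation, bias, sign changes, optimal kernel, lower bound

*2020 MSC:* 62G07, 62G20, 42A38

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a square-integrable density $f$. By a kernel we mean a real function $L\in L^1\cap L^2$ with $\int L=1$. We absorb the bandwidth into the kernel and write

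$$f_n(x,L)=\frac1n\sum_{j=1}^nL(x-X_j),\qquad ISE(L)=\int(f_n(x,L)-f(x))^2dx,\qquad MISE(L)=E\,ISE(L).$$

The usual estimator has $L=S_hK$, where $(S_hK)(x)=K(x/h)/h$. Put $\alpha_j(L)=\int x^jL(x)dx$ and $R(L)=\int L^2$.

Mynbaev et al. [2014] replace a kernel $K$ by $(T_{\boldsymbol a}K)(x)=(\sum_{i=0}^qa_ix^i)K(x)$. They pick $\boldsymbol a$ so that the moments $1,\dots,q-1$ vanish and the $q$th takes a prescribed value $b_q$. The variance stays bounded as $b_q\to0$, which they call a free-lunch effect. Starting from the Gaussian and Epanechnikov kernels, they tune $b_q$ by simulation. The best choice of $b_q$ and the comparison with arbitrary kernel families are left open.

We determine how much this construction can give when the base kernel $K\ge0$, the vector $\boldsymbol a$ and the bandwidth are all free. Every kernel obtained in this way belongs to

$$\mathcal K_q=\{\text{kernels }L:\ \omega L\ge0\text{ a.e. for some nonzero real polynomial }\omega\text{ of degree at most }q\},$$

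the class of kernels with at most $q$ sign changes. Throughout, $q\ge0$ is fixed and $k=q+2$. For $f$ in the Sobolev space $H^k$ we prove that

$$\inf_{L\in\mathcal K_q}MISE(L)\sim C_kD_k(f)^{2/(2k+1)}n^{-2k/(2k+1)}.$$

The constant $C_k$ is explicit. The functional $D_k(f)$ is a distance from $f^{(k)}$ to a convex cone, and it can be much smaller than the $\|f^{(k)}\|_2$ of the classical formula. The same asymptotics hold even for the kernel that minimizes the ISE of the observed sample.

The theorems are stated in Section 2. Section 3 works out two examples, and the proofs of the theorems occupy Section 4.

## 2. Main results

Sign changes are the traditional side condition in the theory of optimal kernels [Epanechnikov, 1969, Gasser et al., 1985, Granovsky & Müller, 1991]. That theory fixes the shape of the kernel, sets its lower moments to zero and minimizes the leading term of the risk. It does not cover shapes that change with $n$, as they do when $b_q$ is tuned. For such shapes Mynbaev & Martins-Filho [2017] obtain upper bounds on the $L^1$ bias. Lower bounds for kernels depending on $n$ are given by Watson & Leadbetter [1963] for the MISE and by Devroye [1988] in $L^1$, but they take no account of sign changes. The idea that few sign changes limit the order of approximation comes from approximation theory [Korovkin, 1962, Butzer et al., 1967]. Our first theorem is a finite-sample statistical version of it.

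**Theorem 1.** *There is $c_q>0$ such that for all $n$, all densities $f\in L^2$ and all $L\in\mathcal K_q$*

$$MISE(L)\ge c_q\,\ell^{-1}n^{-2k/(2k+1)},$$

*where $\ell$ is the length of a shortest interval of probability $3/4$ under $f$.*

To state the exact constant, let $P_k$ be the Legendre polynomial and $x_0$ the smallest nonnegative zero of $P_k'$. Define

$$K^*(x)=N(x+x_0),\qquad N(x)=\frac{P_k(x_0)}2\,\frac{(x^2-1)P_k'(x)}{x-x_0}\,1_{[-1,1]}(x).\tag{1}$$

This is a kernel of order $k$ with

$$\alpha_k(K^*)=-\frac{k+1}{2k+1}\,2^k\binom{2k}{k}^{-1}P_k(x_0),\qquad R(K^*)=\frac{k^2(k+1)}{2k+1}P_k(x_0)^2.\tag{2}$$

For even $k$ it is the Epanechnikov-type kernel of Gasser et al. [1985]. For odd $k$ it is asymmetric. Put

$$C_k=(2k+1)(2k)^{-2k/(2k+1)}\left(|\alpha_k(K^*)|R(K^*)^k/k!\right)^{2/(2k+1)}.$$

For $f\in H^k$ define

$$D_k(f)=\inf\Big\|f^{(k)}+\sum_{j=1}^{k-1}\gamma_jf^{(j)}+\int[f(\cdot+y)-f]\,\lambda(dy)\Big\|_2.\tag{3}$$

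The infimum is over real $\gamma_j$ and finite real measures $\lambda$ with $y^k\lambda(dy)\ge0$. Let $D_k^0(f)$ be the same infimum with $\lambda=0$, and write $A(f)=C_kD_k(f)^{2/(2k+1)}$.

**Theorem 2.** *Let $f\in H^k$. Then $D_k(f)>0$ and the following hold.*

*(a) We have*

$$\lim_{n\to\infty}n^{2k/(2k+1)}\inf_{L\in\mathcal K_q}MISE(L)=A(f).\tag{4}$$

*The limit is unchanged if $L$ is restricted to kernels $T_{\boldsymbol a}K$ with $K$ nonnegative, continuous and compactly supported.*

*(b) If $L_n\in\mathcal K_q$ attain the limit in (4), then the $L^2$ distance from $S_{1/\beta_n}L_n$ to the set $\{K^*(x),K^*(-x)\}$ tends to zero, where*

$$\beta_n=\left\{\frac{(k!)^2R(K^*)}{2kn\,\alpha_k(K^*)^2D_k(f)^2}\right\}^{1/(2k+1)}.$$

*(c) Among sequences $L_n\in\mathcal K_q$ whose supports shrink to the origin, the least value of $\liminf n^{2k/(2k+1)}MISE(L_n)$ is $C_kD_k^0(f)^{2/(2k+1)}$.*

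*If instead $f\in L^2\setminus H^k$ and $q$ is even, the limit in (4) is infinite.*

**Remark 1.** By (b), an efficient kernel looks like $K^*$ on the scale of its bandwidth. Two corrections that vanish on this scale still affect the constant. The $\gamma_j$ in (3) come from small nonzero lower moments. The measure $\lambda$ comes from side lobes of mass $O(\beta_n^k)$ that stay at a fixed distance from the origin. It plays the part of the jump measure in the Lévy–Khintchine formula.

The next theorem covers every data-based choice of $b_q$, of the bandwidth and of the nonnegative base kernel.

**Theorem 3.** *For every $f\in H^k$,*

$$E\Big|n^{2k/(2k+1)}\inf_{L\in\mathcal K_q}ISE(L)-A(f)\Big|\to0.$$

*Moreover, there are kernels $\tilde L_n\in\mathcal K_q$, depending only on the data, such that $n^{2k/(2k+1)}E\,ISE(\tilde L_n)\to A(f)$ for every $f\in H^k$.*

**Remark 2.** The real part of the multiplier in (6) below is at most $-t^2$ when $k=2$, so $D_2(f)=\|f''\|_2$. Thus for $f\in H^2$ no nonnegative kernel asymptotically improves on the Epanechnikov kernel, even if it is chosen with knowledge of both $f$ and the sample.

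For even $q$, Mynbaev et al. [2014, Section 3.2] recommend taking $b_q$ to be a positive multiple of the $q$th moment of a conventional kernel. This gives $(-1)^{q/2}b_q<0$. With that sign, no choice of multiplier and symmetric nonnegative base kernel is asymptotically better than the conventional kernel of order $q+2$.

**Corollary 1.** *Let $q\ge2$ be even and $f\in H^k$. Restrict the infimum in (4) to symmetric kernels with finite $q$th absolute moment, $\alpha_1=\dots=\alpha_{q-1}=0$ and $(-1)^{q/2}\alpha_q\le0$. Then the limit is $C_k\|f^{(k)}\|_2^{2/(2k+1)}$, and dilations of $K^*$ attain it.*

## 3. Examples

### 3.1. The Gaussian density

Let $q$ be even and $f$ Gaussian. We show that

$$\frac{D_k(f)^2}{\|f^{(k)}\|_2^2}=\frac{D_k^0(f)^2}{\|f^{(k)}\|_2^2}=\frac{(k+1)(k-1)!}{(2k-1)!!}.\tag{5}$$

Write $\hat g(t)=\int e^{itx}g(x)dx$ and $\varphi=\hat f$. For any $f\in H^k$, Plancherel's theorem turns (3) into

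$$D_k(f)^2=\inf_{\Gamma\in\mathcal G}\frac1{2\pi}\int|(it)^k+\Gamma(t)|^2|\varphi(t)|^2dt.\tag{6}$$

Here $\mathcal G$ is the convex cone of functions

$$\Gamma(t)=\sum_{j=1}^{k-1}\gamma_j(it)^j+\int(e^{ity}-1)\lambda(dy),$$

with $\gamma_j$ and $\lambda$ as in (3).

By scaling we may take $|\varphi(t)|^2=e^{-t^2/2}$. Let $Z$ be standard normal and $He_j$ the monic Hermite polynomials. The polynomial

$$Q(t)=[He_{k+1}(t)+(k+1)He_{k-1}(t)]/t$$

is even and monic, and $Q(0)=0$. Hence $i^kQ(t)=(it)^k+\Gamma(t)$ for some $\Gamma\in\mathcal G$ with $\lambda=0$. By orthogonality, $EQ(Z)Z^j=0$ for $1\le j<k$, and $EQ(Z)^2=EQ(Z)Z^k=(k+1)(k-1)!$.

Put $\psi(y)=i^kEQ(Z)(e^{iyZ}-1)$. The identity $E\,He_j(Z)e^{iyZ}=(iy)^je^{-y^2/2}$ gives $\psi'(y)=((k+1)y^{k-1}-y^{k+1})e^{-y^2/2}$, so

$$\psi(y)=y^ke^{-y^2/2}+\int_0^ys^{k-1}e^{-s^2/2}ds\ge0.$$

For every $\Gamma\in\mathcal G$, therefore,

$$E\,i^kQ(Z)[(iZ)^k+\Gamma(Z)]=EQ(Z)^2+\int\psi\,d\lambda\ge EQ(Z)^2.$$

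By the Cauchy–Schwarz inequality, $i^kQ$ attains the infimum in (6). Since $EZ^{2k}=(2k-1)!!$, this proves (5).

The $(2k+1)$th root of (5) is the limiting ratio of the least MISE in $\mathcal K_q$ to the MISE of $K^*$ with its best bandwidth. It always exceeds $2^{-1/2}$, because $(2k-1)!!<2^kk!$, and it tends to $2^{-1/2}$ as $q\to\infty$.

| $q$ | 0 | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|---|
| Ratio | 1 | 0.870 | 0.824 | 0.800 | 0.784 | 0.774 | 0.766 |

Table 1: Least limiting MISE in $\mathcal K_q$ relative to the Epanechnikov-type kernel of order $q+2$, for the Gaussian density

### 3.2. An oscillating density

Let $q=2$, $r\ge2$ and

$$f(x)=\frac{1-\cos x}{\pi x^2}(1+\cos rx).$$

Then $\varphi$ consists of three triangles of half-width 1, centered at $0$ and $\pm r$, with heights $1$ and $1/2$. Taking real parts in (6) gives

$$D_4^0(f)^2\ge c\,r^4\min_\gamma\int_{|t-r|\le1/2}(t^2-\gamma)^2dt\ge c'r^6$$

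with absolute constants $c,c'>0$.

Now let $l=4/(5\pi-4)$ and

$$H(u)=u^4-(1-l)u^2+l\,[\cos(5\pi u/2)-1].$$

Both $H$ and $H'$ vanish at $0$ and $\pm1$, so $r^4H(t/r)=O(r^2)$ on the support of $\varphi$. Also $r^4H(t/r)=t^4+\Gamma(t)$, where $\Gamma\in\mathcal G$ and $\lambda$ has masses $lr^4/2$ at $\pm5\pi/(2r)$. Hence $D_4(f)^2=O(r^4)$.

The limit in Theorem 2(a) is therefore $O(r^{-2/9})$ times the one in Theorem 2(c). Side lobes gain nothing for the Gaussian density, whereas here they reduce the risk by an arbitrarily large factor.

## 4. Proofs

The letter $c$ stands for positive constants that may change from line to line. We write $\|\cdot\|_{[T]}$ for the norm of $L^2(-T,T)$ and $\delta$ for the unit mass at zero. Plancherel's theorem gives

$$2\pi\,MISE(L)=\int|\hat L-1|^2|\varphi|^2+\frac1n\int|\hat L|^2(1-|\varphi|^2).\tag{7}$$

In the definition of $\mathcal K_q$ we may assume that $\omega$ has only real zeros, since positive quadratic factors can be dropped.

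For real nodes $z=(z_1,\dots,z_r)$, possibly repeated, Newton's formula reads

$$g(x)=\sum_{j=0}^{r-1}g[z_1,\dots,z_{j+1}]\prod_{i\le j}(x-z_i)+g[z,x]\prod_{i\le r}(x-z_i).\tag{8}$$

By the Hermite–Genocchi formula, $g[z,x]$ is an average of $g^{(r)}/r!$, and it is Lipschitz in the nodes when $g^{(r+1)}$ is bounded. Together with the recurrence for divided differences, this gives

$$|g[z,x]|\le\|g^{(r)}\|_\infty,\qquad |y-y'|\,|g[z,x]|\le2\|g^{(r-1)}\|_\infty\tag{9}$$

for any two points $y,y'$ among $z_1,\dots,z_r,x$.

Fix a smooth even function $0\le\chi\le1$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Given $t_0>0$, fix a strictly positive Schwartz function $w$ with $\hat w$ supported in $[-t_0,t_0]$. For example, convolve a Gaussian with $|v|^2$, where $0\ne\hat v\in C_c^\infty(-t_0/2,t_0/2)$. The constants in Lemmas 1 and 2 depend only on $m$ and $t_0$.

**Lemma 1.** *Let $\nu$ be a finite real measure such that $\prod_{i\le r}(x-z_i)\,\nu(dx)$ has constant sign, where $r\le m$ and the $z_i$ are real. Put $F=\sum_{j=0}^m|\int x^jw\,d\nu|$. Then for smooth $g$ supported in $[-1,1]$*

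$$\Big|\int g\,d\nu\Big|\le c\|g\|_{C^m}F.\tag{10}$$

*If $m\ge1$, put $d=1$ when $r<m$ and $d=\min\{1,\max|z_i-z_j|\}$ when $r=m$. Then also*

$$d\,\Big|\int g\,d\nu\Big|\le c\|g\|_{C^{m-1}}F.\tag{11}$$

*Proof.* Let $z'$ consist of the $p$ nodes lying in $[-2,2]$. Set

$$U(x)=\prod_{|z_i|\le2}(x-z_i),\qquad V(x)=\prod_{|z_i|>2}(1-x/z_i).$$

Both polynomials have bounded coefficients, and $V\ge2^{-m}$ on $[-1,1]$. Hence $G=g/(wV)$, extended by zero, satisfies $\|G\|_{C^j}\le c\|g\|_{C^j}$ for $j\le m$. If $I$ is the interpolation polynomial of $G$ at $z'$, then by (8)

$$\int g\,d\nu=\int IVw\,d\nu+\int G[z',x]\,UVw\,d\nu.$$

The first term is absent if $p=0$. Otherwise its modulus is at most $c\|g\|_{C^{p-1}}F$. The measure $UVw\,\nu$ has constant sign, so its total variation is $|\int UVw\,d\nu|\le cF$. The first bound in (9) now gives (10), and also (11) when $p<m$. When $p=m$, (11) follows from the second bound in (9). □

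For $m=0$ the next lemma is Wiener's inequality for positive definite functions, see [Shapiro, 1975].

**Lemma 2.** *If $\nu$ is as in Lemma 1, then $\|\hat\nu\|_{[T]}^2\le cT^{2m+1}\|\hat\nu\|_{[t_0]}^2$ for all $T\ge1$.*

*Proof.* Apply (10) to the translates of $\nu$:

$$\Big|\int\chi(x-y)e^{isx}\nu(dx)\Big|\le c(1+|s|)^m\sum_{j=0}^m\Big|\int(x-y)^jw(x-y)\nu(dx)\Big|.$$

Square and integrate in $y$. The Fourier transforms of the functions $x^jw$ are bounded and supported in $[-t_0,t_0]$, so Plancherel's theorem yields

$$\int|\hat\chi(t-s)|^2|\hat\nu(t)|^2dt\le c(1+|s|)^{2m}\|\hat\nu\|_{[t_0]}^2.$$

Since $\hat\chi\ge\cos1$ on $[-1,1]$, it remains to sum over the integers $|s|\le T$. □

Let $\mathcal M$ be the set of $M\in\mathcal K_q$ with $\int|x^kM|<\infty$ and $\alpha_1(M)=\dots=\alpha_{k-1}(M)=0$. Suppose $M\in\mathcal M$ and $\omega M\ge0$, where $\omega\ne0$ has degree at most $q$. Then

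$$0<\int x^2\omega M=\alpha_k(M)\times(\text{coefficient of }x^q\text{ in }\omega).\tag{12}$$

Thus $\alpha_k(M)\ne0$ and $\omega$ has degree exactly $q$. Its zeros are real and simple, for otherwise a nonnegative quadratic factor could be dropped.

The next lemma describes a kernel of small bias on two scales. The limit $\Psi$ will govern the bias and the limit $\kappa$ the variance.

**Lemma 3.** *Let $h=h_n\to0$, $L_n\in\mathcal K_q$ and $\nu_n=h^{-k}(L_n-\delta)$. Suppose $\|\hat\nu_n\|_{[t_0]}$ is bounded. Then along a subsequence*

$$\hat\nu_n\to\Psi\ \text{ weakly in }L^2_{loc},\qquad\hat L_n(u/h)\to\kappa(u)\ \text{ strongly in }L^2_{loc},$$

*with $\kappa$ continuous. If $\kappa\in L^2$, then $\kappa=\hat M$ for some $M\in\mathcal M$, and the following hold.*

*(i) For $f\in H^k$, $\ \frac1{2\pi}\int|\Psi\varphi|^2\ge(\alpha_k(M)D_k(f)/k!)^2$. If the supports of $L_n$ shrink to the origin, $D_k$ can be replaced by $D_k^0$.*

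*(ii) If $q$ is even and $f\in L^2\setminus H^k$, then $\int|\Psi\varphi|^2=\infty$.*

*(iii) If all $L_n\in\mathcal M$, then $|\alpha_k(M)|\le\liminf h^{-k}|\alpha_k(L_n)|$ along the subsequence.*

*Proof.* We pass to subsequences without further comment.

**Step 1. The outer part.** Choose monic polynomials $\omega_n$ of degree at most $q$, with real zeros, and a sign $\theta=\pm1$ such that $\theta\omega_nL_n\ge0$. With $\Omega_n=x^2\omega_n$ we have $\theta\Omega_n\nu_n\ge0$. So Lemmas 1 and 2 apply to $\nu_n$ with $m=k$, and $F\le c\|\hat\nu_n\|_{[t_0]}\le c$.

Lemma 2 provides the weak limit $\Psi$. By (10), the moments of $\chi\nu_n$ up to order $k$ are bounded and

$$|\widehat{\chi\nu_n}(t)|\le c(1+|t|)^k.\tag{13}$$

Put $\lambda_n=(1-\chi)\nu_n$. By (13), $\|\hat\lambda_n\|_{[t_0]}$ is bounded. Since $\theta\omega_n\lambda_n\ge0$, Lemma 2 applies to $\lambda_n$ with the smaller value $m=q$:

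$$\|\hat\lambda_n\|_{[T]}^2\le cT^{2q+1},\qquad T\ge1.\tag{14}$$

Now write

$$\hat L_n(u/h)=1+h^k\widehat{\chi\nu_n}(u/h)+h^k\hat\lambda_n(u/h).\tag{15}$$

By (14), the last term has squared $L^2$ norm $O(h^4)$ on each bounded interval.

**Step 2. The limit $\kappa$.** Let $d_n$ be the number $d$ of Lemma 1 for the zeros of $\Omega_n$. If $d_n/h\to\infty$, then by (11) the middle term in (15) is $O(h/d_n)$, locally uniformly. In this case $\kappa\equiv1\notin L^2$ and there is nothing more to prove.

Otherwise $d_n=O(h)$. Since $\Omega_n(0)=0$, the polynomial $\Omega_n$ then has $k$ zeros, all of size $O(h)$. Write them as $z^n=h\zeta^n$ with $\zeta^n\to\zeta\in\mathbb R^k$.

The nonnegative measures $\sigma_n=\theta\Omega_n\chi\nu_n$ on $[-1,1]$ have bounded masses. Let $\tau_n$ be the image of $\sigma_n$ under $x\mapsto x/h$. We may assume that $\sigma_n\to\sigma$ weakly and $\tau_n\to\tau$ vaguely. Then

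$$\tau(\mathbb R)\le\sigma^*:=\sigma(\{0\}).$$

For smooth $g$, (8) gives

$$\theta\int g\chi\,d\nu_n=\sum_{j=0}^{k-1}\mu_{jn}\,g[z_1^n,\dots,z_{j+1}^n]+\int g[z^n,x]\,\sigma_n(dx).\tag{16}$$

The real numbers $\mu_{jn}=\theta\int\prod_{i\le j}(x-z_i^n)\chi\,d\nu_n$ are bounded, so we may assume $\mu_{jn}\to\mu_j$.

Write $e_t(x)=e^{itx}$. Take $g=e_{u/h}$ in (16) and multiply by $h^k$. The sum becomes $O(h)$, while $h^ke_{u/h}[z^n,x]=e_u[\zeta^n,x/h]$. The functions $e_u[\zeta^n,\cdot]$ converge uniformly to $e_u[\zeta,\cdot]$, which vanishes at infinity by (9). Hence the middle term in (15) converges pointwise, and it is locally bounded by (13). This gives the required convergence to the continuous function

$$\kappa(u)=1+\theta\int e_u[\zeta,x]\,\tau(dx).$$

**Step 3. The kernel $M$.** Suppose $\kappa=\hat M$ with $M\in L^2$. Then $M$ is real, and Fourier inversion gives

$$\int gM=g(0)+\theta\int g[\zeta,x]\,\tau(dx),\qquad g\in C_c^\infty.$$

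Let $\Omega(x)=\prod(x-\zeta_i)$, which is $x^2$ times a polynomial of degree $q$. For $g=\Omega\psi$ we have $g[\zeta,x]=\psi(x)$, so $\theta\Omega M\,dx=\tau$. Thus $M$ has the required sign pattern, and $\int(1+|x|^k)|M|<\infty$.

Next take $g(x)=x^j\chi(x/T)$ with $j<k$ and let $T\to\infty$. Since $\|g^{(k)}\|_\infty\to0$, we get $\alpha_0(M)=1$ and $\alpha_j(M)=0$ for $1\le j<k$. Hence $M\in\mathcal M$ and

$$0<\theta\alpha_k(M)=\tau(\mathbb R)\le\sigma^*.\tag{17}$$

If $L_n\in\mathcal M$, then $\sigma_n(\mathbb R)\le h^{-k}\int\theta\Omega_nL_n=h^{-k}|\alpha_k(L_n)|$. This proves (iii).

**Step 4. The limit $\Psi$.** Take $g=e_t$ in (16) with $t$ fixed. Using (13), we obtain

$$\theta\Psi(t)=\sigma^*\frac{(it)^k}{k!}+\Gamma_0(t)+\Lambda(t)+\mu_0.\tag{18}$$

Here $\Lambda$ is the weak limit of $\theta\hat\lambda_n$ in $L^2_{loc}$, and

$$\Gamma_0(t)=\sum_{j=1}^{k-1}\mu_j\frac{(it)^j}{j!}+\int_{x\ne0}\Big(e^{itx}-\sum_{j=0}^{k-1}\frac{(itx)^j}{j!}\Big)x^{-k}\,\sigma(dx).$$

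The last integrand is bounded by $\min\{|t|^k,2|t|^{k-1}/|x|\}$. Hence $\Gamma_0(t)=o(|t|^k)$ as $|t|\to\infty$.

For large $n$ all zeros of $\Omega_n$ lie in $[-1/2,1/2]$, where $\lambda_n$ vanishes. Since also $\nu_n(\mathbb R)=0$,

$$\theta y^k\lambda_n(dy)\ge0,\qquad\theta\lambda_n(\mathbb R)=-\mu_{0n}.\tag{19}$$

If $q$ is even, (19) gives $|\hat\lambda_n|\le|\mu_{0n}|$. Then $\Lambda$ is bounded and $|\Psi(t)|\sim\sigma^*|t|^k/k!$, which proves (ii).

For (i), let $f\in H^k$. We may assume $\Psi\varphi\in L^2$, so that $\Lambda\varphi\in L^2$. Let $\mathcal C$ be the closure of $\{\Gamma\varphi:\Gamma\in\mathcal G\}$ in $L^2$. It is a closed convex cone, and hence weakly closed. Restricting the integral in $\Gamma_0$ to $|x|>\varepsilon$ gives a member of $\mathcal G$, so $\Gamma_0\varphi\in\mathcal C$ by dominated convergence.

Let $\eta$ be a smooth probability density supported in $[-1/4,1/4]$. Then (19) also holds for $\lambda_n*\eta$, so $(\theta\hat\lambda_n\hat\eta+\mu_{0n})\varphi\in\mathcal C$. These functions are bounded in $L^2$, by (14) and the rapid decay of $\hat\eta$. Their weak limit $(\Lambda\hat\eta+\mu_0)\varphi$ is therefore in $\mathcal C$. Shrinking $\eta$ to $\delta$ gives $(\Lambda+\mu_0)\varphi\in\mathcal C$. Now (i) follows from (6), (17) and (18).

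If the supports shrink to the origin, then $\lambda_n=0$ eventually, $\mu_0=0$, and $\sigma$ is concentrated at zero. In this case (18) is a polynomial without constant term, which gives the bound with $D_k^0$. □

For even $k$ the next lemma is essentially the classical optimality theorem, see [Gasser et al., 1985, Granovsky & Müller, 1991]. We prove it because we need both parities and cannot assume that $M$ is symmetric, continuous or supported on an interval.

**Lemma 4.** *The kernel $K^*$ belongs to $\mathcal M$ and satisfies (2). The minimizers of $|\alpha_k(M)|R(M)^k$ over $\mathcal M$ are exactly the dilations of $K^*(x)$ and $K^*(-x)$.*

*Proof.* **Step 1. The candidates.** Define $N$ by (1) for an arbitrary zero $x_0$ of $P_k'$. The Gauss–Lobatto rule has as nodes $\pm1$ and the zeros of $P_k'$. Its weight at a node $x$ is $2/(k(k+1)P_k(x)^2)$, and it is exact up to degree $2k-1$.

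The function $N$ vanishes at all nodes except $x_0$, and Legendre's equation gives $N(x_0)=k(k+1)P_k(x_0)^2/2$. Hence $\int Ng=g(x_0)$ for polynomials $g$ of degree less than $k$, and $N(\cdot+x_0)\in\mathcal M$.

On $[-1,1]$, $N$ equals $\frac k2P_k(x_0)P_k$ plus terms of lower degree. So if $g$ equals $sP_k$ plus terms of lower degree, then

$$\int Ng=g(x_0)-s\frac{k+1}{2k+1}P_k(x_0).$$

Taking $g=(x-x_0)^k$ and $g=N$ gives (2).

The even function $P_k^2+(1-x^2)(P_k')^2/(k(k+1))$ has derivative $2x(P_k')^2/(k(k+1))$. Thus $|P_k(x_0)|$ increases strictly with $|x_0|$, and the best candidates are $K^*(x)$ and $K^*(-x)$.

**Step 2. Existence.** Put $J(M)=R(M)+2|\alpha_k(M)|$. Since $\min_sJ(S_sM)=c(|\alpha_k(M)|R(M)^k)^{1/(k+1)}$, it suffices to find the minimizers of $J$.

Let $M_n$ be a minimizing sequence. As $t\to0$, $\hat M_n(t)-1=\alpha_k(M_n)(it)^k/k!+o(|t|^k)$. So Lemma 3 applies to $L_n=S_{h_n}M_n$ if $h_n\to0$ fast enough. Since $\hat L_n(u/h_n)=\hat M_n(u)$, its limit satisfies $\frac1{2\pi}\int|\kappa|^2\le\liminf R(M_n)$. By part (iii), the resulting $M$ is a minimizer.

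**Step 3. The form of a minimizer.** Let $M$ be any minimizer, $\theta$ the sign of $\alpha_k(M)$, and $\omega$ as in (12). On kernels in $\mathcal M$ with the same sign pattern $\omega$ we have $J=R+2\theta\alpha_k$.

Let $\mathcal V$ be the space of products of $M$ with bounded measurable functions. The map $v\mapsto(\alpha_0(v),\dots,\alpha_{k-1}(v))$ takes $\mathcal V$ onto $\mathbb R^k$, because no nonzero polynomial vanishes a.e. on $\{M\ne0\}$. If $v$ is in its null space, then $M+\varepsilon v\in\mathcal M$ for small $|\varepsilon|$, so $\int(M+\theta x^k)v=0$. Hence there is a polynomial $P$ with leading term $-\theta x^k$ such that $M=P$ a.e. on $\{M\ne0\}$.

Now let $g$ be bounded and compactly supported, with $\omega g\ge0$. Choose $v\in\mathcal V$ with the same moments as $g$ up to order $k-1$. Then $M+\varepsilon(g-v)\in\mathcal M$ for small $\varepsilon>0$, so

$$0\le\int(M+\theta x^k)(g-v)=\int(M-P)g.$$

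Thus $\omega P\le0$ a.e. on $\{M=0\}$, and

$$M=P\,1_{\{\omega P>0\}}\quad\text{a.e.}\tag{20}$$

This holds for every admissible $\omega$, with the same $P$.

Suppose $\omega(z)=0\ne P(z)$. Then $\omega P<0$ and $M=0$ on one side of $z$. Move this zero of $\omega$ slightly to that side. The inequality $\omega M\ge0$ is preserved while $\{\omega P>0\}$ grows, which contradicts (20). So $P=\omega Q$, where $Q$ is a quadratic with negative leading coefficient, and $M=\omega\max(Q,0)$.

After a dilation, $M(x)=N(x+x_0)$ for some real $x_0$, where $N=(1-x^2)p(x)1_{[-1,1]}$ and $\deg p=k-2$. The moment conditions make $(x-x_0)p(x)$ orthogonal to all polynomials of degree at most $k-2$ for the weight $1-x^2$. It is therefore a multiple of $P_k'$, and $N$ is one of the candidates of Step 1. □

*Proof of Theorem 1.* By scaling assume $\ell=1$. For $|t|\le1$ we have $|\varphi(t)|\ge\frac34\cos\frac12-\frac14>0.4$. Lemma 2, applied to $L-\delta$ with $m=k$ and $t_0=1$, and (7) give

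$$\|\hat L-1\|_{[T]}^2\le cT^{2k+1}MISE(L).$$

Let $Y=X_1-X_2$. No interval of length 1 has probability above $3/4$, so $P(|Y|\le1/2)\le3/4$. For $T\ge8$ it follows that

$$\int_{-T}^T\Big(1-\frac{|t|}T\Big)|\varphi|^2dt=T\,E\Big(\frac{\sin(TY/2)}{TY/2}\Big)^2\le T\Big(\frac34+\frac1{16}\Big).$$

Consequently

$$\frac{3T}{16}\le\int_{-T}^T(1-|\varphi|^2)\le2\int|\hat L|^2(1-|\varphi|^2)+2\|\hat L-1\|_{[T]}^2\le c(n+T^{2k+1})MISE(L).$$

Take $T=8n^{1/(2k+1)}$. □

From now on $h=n^{-1/(2k+1)}$, so that $nh=h^{-2k}$. We choose $t_0$ so that $|\varphi|\ge1/2$ on $[-t_0,t_0]$.

*Proof of Theorem 2.* **Step 1. Lower bound.** Let $L_n\in\mathcal K_q$, and consider a subsequence along which $h^{-2k}MISE(L_n)\to B<\infty$. By (7), $\|\hat\nu_n\|_{[t_0]}$ is bounded and

$$h\int|\hat L_n\varphi|^2\le2h\int|\varphi|^2+2h\int|(\hat L_n-1)\varphi|^2\to0.$$

Hence

$$2\pi h^{-2k}MISE(L_n)=\int|\hat\nu_n\varphi|^2+\int|\hat L_n(u/h)|^2du+o(1).\tag{21}$$

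Lemma 3 and lower semicontinuity give

$$2\pi B\ge\int|\Psi\varphi|^2+\int|\kappa|^2.\tag{22}$$

In particular $\kappa\in L^2$. For even $q$ and $f\notin H^k$ this contradicts Lemma 3(ii), which proves the last assertion of the theorem.

For $f\in H^k$, Lemma 3(i) and Lemma 4 give

$$B\ge R(M)+\Big(\frac{\alpha_k(M)D_k(f)}{k!}\Big)^2\ge\inf_{s>0}\Big\{\frac{R(M)}s+s^{2k}\Big(\frac{\alpha_k(M)D_k(f)}{k!}\Big)^2\Big\}\ge A(f).\tag{23}$$

For shrinking supports the same argument applies with $D_k^0$.

**Step 2. Construction.** By truncation, smoothing and dominated convergence, we may restrict (6) to measures $\lambda$ having a continuous density with compact support in $\mathbb R\setminus\{0\}$. We denote this density by $\lambda$ as well. Fix such a $\Gamma$ and $s>0$, and put

$$\beta=sh,\qquad\varepsilon=\alpha_k(K^*)\beta^k/k!.$$

Write $K^*=pW$, where $W(x)=\max\{1-(x+x_0)^2,0\}$. The polynomial $p$ has degree $q$ and has $q$ simple zeros inside the support of $W$. The moment matrix of $W$ is invertible, so there is a unique polynomial $p_n$ of degree at most $k-1$ with

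$$\alpha_0(p_nW)=1-\varepsilon\int\lambda,\qquad\alpha_j(p_nW)=\varepsilon\,j!\,\gamma_j\beta^{-j},\quad1\le j<k.$$

These moments converge to those of $K^*$, so $p_n\to p$ coefficientwise. Define

$$L_n=S_\beta(p_nW)+\varepsilon\lambda.\tag{24}$$

For large $n$ the two terms have disjoint supports, and $p_n$ has exactly $q$ zeros, all simple, in the support of $W$. By (12), its sign at the right end of that support is the sign of $\varepsilon$, and at the left end it is the sign of $(-1)^k\varepsilon$. So $\varepsilon\lambda$ adds no sign change. It follows that $L_n=T_{\boldsymbol a}K\in\mathcal K_q$ for a nonnegative, continuous, compactly supported kernel $K$.

Taylor's formula gives

$$\hat L_n(t)-1=\varepsilon[(it)^k+\Gamma(t)+r_n(t)],$$

where $|r_n(t)|\le c|t|^k$ and $r_n\to0$ pointwise. Also $\beta R(L_n)\to R(K^*)$. By (7) and dominated convergence,

$$\limsup h^{-2k}MISE(L_n)\le\frac{R(K^*)}s+s^{2k}\Big(\frac{\alpha_k(K^*)}{k!}\Big)^2\frac1{2\pi}\int|(it)^k+\Gamma|^2|\varphi|^2.\tag{25}$$

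The infimum over $s$ and $\Gamma$ is $A(f)$, which proves (a). Theorem 1 then shows that $D_k(f)>0$. Taking $\lambda=0$ and the optimal $\gamma_j$ and $s$ proves (c).

**Step 3. Uniqueness.** If $L_n$ attain the limit, every subsequence has a further subsequence along which (22) and (23) are equalities. By Lemma 4, $M$ is then $S_{\beta_n/h}K^*$ or its reflection. Here $\beta_n/h$ does not depend on $n$.

By (21), $\|\hat L_n(\cdot/h)\|_2\to\|\hat M\|_2$. Together with the local convergence, this gives $S_{1/h}L_n\to M$ in $L^2$, and (b) follows. □

*Proof of Theorem 3.* The infimum is measurable, because $ISE(L)$ is continuous on the separable space $L^2$. Let $\varphi_n$ be the empirical characteristic function and $\xi_n=\sqrt n(\varphi_n-\varphi)$. Then $2\pi\,ISE(L)=\int|\hat L\varphi_n-\varphi|^2$.

**Step 1. The noise.** Almost surely $\varphi_n\to\varphi$ locally uniformly. Since the summands of $\xi_n$ are bounded, $E|\xi_n(t)|^4\le c$, and so

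$$\int|\xi_n(u/h)|^4(1+u^2)^{-1}du=O_P(1).\tag{26}$$

We claim that for every bounded interval $I$

$$\int_I|\xi_n(u/h)|^2du\to|I|\quad\text{in probability.}\tag{27}$$

The left side equals $n^{-1}\sum_{i,j}G(X_i,X_j)$, where $G$ is obtained from $G_0(x,y)=\int_I\cos(u(x-y)/h)du$ by centering in both arguments. The diagonal part has mean $\int_I(1-|\varphi(u/h)|^2)du\to|I|$ and variance $O(1/n)$. The rest has mean zero and variance at most $2EG_0(X_1,X_2)^2$. This tends to zero because $|G_0(x,y)|\le\min\{|I|,2h/|x-y|\}$, and (27) follows.

**Step 2. Lower bound.** Put $Y_n=h^{-2k}\inf_{\mathcal K_q}ISE$. Suppose that for some $B<A(f)$ the probability $P(Y_n<B)$ stays away from zero along a subsequence. By Step 1 and a diagonal argument, we can pick one realization of the sample for each such $n$, and a kernel $L_n\in\mathcal K_q$, so that:

- $h^{-2k}ISE(L_n)<B$;
- $\varphi_n\to\varphi$ locally uniformly;
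- the integrals in (26) are bounded;
- (27) holds as an ordinary limit for intervals with rational ends, and hence for all bounded intervals.

The rest of this step is deterministic. At low frequencies we use

$$h^{-k}(\hat L_n\varphi_n-\varphi)=\hat\nu_n\varphi_n+h^{1/2}\xi_n.$$

By (27) for small intervals around zero, $\|h^{1/2}\xi_n\|_{[T]}\to0$ for each $T$. Thus $\|\hat\nu_n\|_{[t_0]}$ is bounded, Lemma 3 applies, and

$$\liminf h^{-2k}\int_{|t|\le T}|\hat L_n\varphi_n-\varphi|^2\ge\int_{|t|\le T}|\Psi\varphi|^2.\tag{28}$$

For high frequencies let $\Delta=\{u:1/T\le|u|\le T\}$. Then

$$h^{-2k}\int_{ht\in\Delta}|\hat L_n\varphi_n-\varphi|^2dt=\int_\Delta\big|\hat L_n\xi_n+(\hat L_n-1)\sqrt n\,\varphi\big|^2(u/h)\,du.\tag{29}$$

Since $f\in H^k$,

$$\int_\Delta n|\varphi(u/h)|^2du\le T^{2k}\int_{|t|\ge1/(Th)}t^{2k}|\varphi|^2dt\to0.$$

Choose sets $\Delta_n\subset\Delta$ with $|\Delta\setminus\Delta_n|\to0$ and $\sup_{\Delta_n}|\hat L_n(u/h)-\kappa(u)|\to0$. By (26), the integral of $|\xi_n(u/h)|^2$ over $\Delta\setminus\Delta_n$ tends to zero. By (27) and the continuity of $\kappa$,

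$$\int_\Delta|\kappa(u)\xi_n(u/h)|^2du\to\int_\Delta|\kappa|^2.$$

Restricting the right side of (29) to $\Delta_n$, we see that its lower limit is at least $\int_\Delta|\kappa|^2$.

The frequency ranges in (28) and (29) are disjoint for large $n$. Adding the two bounds and letting $T\to\infty$ gives (22). Then (23) gives $B\ge A(f)$, a contradiction.

So $P(Y_n<B)\to0$ for all $B<A(f)$. By Theorem 2, $\limsup EY_n\le A(f)$. As $Y_n\ge0$, these two facts imply $E|Y_n-A(f)|\to0$.

**Step 3. A data-based kernel.** We use the standard device of sample splitting, as in [Wegkamp, 1999]. Enumerate the pairs $(s,\Gamma)$ with $s$ and the $\gamma_j$ rational and with $\lambda$ in a countable $L^1$-dense subset of the densities allowed in (24). Let $L_{nj}$ be the kernel (24) for the $j$th pair. The infimum over $j$ of the right side of (25) is $A(f)$ for every $f\in H^k$.

The construction also gives numbers $n_j$ and $B_j$, not depending on $f$, such that for $n\ge n_j$ we have $L_{nj}\in\mathcal K_q$ and

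$$h^{-2k}MISE(L_{nj})\le B_j(1+\|f\|_{H^k}^2).$$

Let $J_n\to\infty$ so slowly that $J_n\le\log n$, $\max_{j\le J_n}n_j\le n$ and $\sum_{j\le J_n}B_j=o(\log n)$.

Put $m=\lfloor n/\log n\rfloor$, and let $g_j$ be the estimator with kernel $L_{nj}$ based on the first $n-m$ observations. Then

$$E\max_{j\le J_n}\|g_j-f_n(\cdot,L_{nj})\|_2^2\le\frac m{n-m}\sum_{j\le J_n}MISE(L_{nj})=o(h^{2k}).\tag{30}$$

Let $\hat\jmath\le J_n$ minimize $\|g_j\|_2^2-\frac2m\sum_{i>n-m}g_j(X_i)$, and set $\tilde L_n=L_{n\hat\jmath}$.

Fix $j$. Let $Z_n$ be the maximum of $|\frac1m\sum_{i>n-m}g(X_i)-\int gf|/\|g\|_2$ over the nonzero differences $g=g_l-g_j$, $l\le J_n$. Conditioning on the first $n-m$ observations gives

$$EZ_n^2\le J_n\|f\|_\infty/m=o(h^{2k}).$$

By the definition of $\hat\jmath$,

$$\|g_{\hat\jmath}-f\|_2^2-\|g_j-f\|_2^2\le2Z_n\|g_{\hat\jmath}-g_j\|_2\le2Z_n(\|g_{\hat\jmath}-f\|_2+\|g_j-f\|_2).$$

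Hence $\|g_{\hat\jmath}-f\|_2\le\|g_j-f\|_2+2Z_n$. Combining this with (25) and (30), and taking the infimum over $j$, we get $\limsup h^{-2k}E\,ISE(\tilde L_n)\le A(f)$. Step 2 supplies the matching lower bound. □

*Proof of Corollary 1.* Dilations of $K^*$ satisfy the restrictions, so (25) with $\Gamma=0$ gives the upper bound. For the lower bound we follow (21)–(23). It suffices to show, in the notation of the proof of Lemma 3, that $\Psi(t)\le-\sigma^*t^k/k!$ a.e.

The limit $M$ is symmetric. By (12) and (17), after symmetrizing, $\theta\omega M\ge0$ for an even monic polynomial $\omega$ of degree $q$ with simple real zeros. Since $\theta\omega(0)=\int\theta\omega M>0$, we have $\theta=(-1)^{q/2}$.

Let

$$g_t(x)=\cos tx-\sum_{j=0}^{q/2}\frac{(-1)^j(tx)^{2j}}{(2j)!}.$$

Then $\theta g_t\le0$, so $\int g_t\,d\lambda_n\le0$ by (19). The moment conditions now give

$$\hat\nu_n(t)=h^{-k}(-1)^{q/2}\alpha_q(L_n)\frac{t^q}{q!}+\int g_t\,d\nu_n\le\int g_t\chi\,d\nu_n.$$

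By (16), the right side converges, boundedly on compact sets, to

$$\int\theta g_t(x)x^{-k}\,\sigma(dx)\le-\sigma^*t^k/k!,$$

where the integrand is defined at zero by continuity. The inequality passes to the weak limit $\Psi$. □
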